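# Two rounds of foresight and the selection of efficient conventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which outcomes are selected in finitely repeated games when adaptive agents condition their beliefs on the previous round and best respond looking two rounds ahead. The process is a variant of Mengel's (2008), with a public record of typical behavior, random forgetting, and occasional accidents that put a group off the path of play. Mistakes do not depend on payoffs. Samples, memory, population and horizon are large, and in the stage game best replies can lead from every profile to the same strict Nash equilibrium. We show that play converges to a convention. Suppose there are at least three players and they can make voluntary payments in small units up to a large bound. Then every stochastically stable convention nearly maximizes total surplus and divides the gain over the Nash equilibrium nearly equally. With two players this can fail. In concave social dilemmas with fine action grids no payments are needed. Each player gains strictly, and if the attainable gain is below an explicit bound the outcome is nearly weakly efficient. For two players it then approaches the Kalai–Smorodinsky solution with unrestricted ideal point.

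Keywords: Learning, Limited Foresight, Repeated Games, Stochastic Stability, Bargaining.
JEL-Classification: C72, C73, C78.

# 1 Introduction

People who interact repeatedly often find ways to realize gains that they would forgo in a single encounter. Two standard theories have difficulty with this. If the stage game is dominance solvable and the last round is known, backward induction rules out any such gain. Myopic best reply learning, as in Young (1993), leads to the same conclusion. Mengel (2008) studies agents between these extremes. They learn how others respond to recent play, and they plan a few rounds ahead. She argues that many non-Nash outcomes can then persist, and that in some $2\times2$ games rare mistakes favor the efficient action. This leaves open whether limited foresight selects efficient outcomes in general games, and how the gains are divided when interests conflict.

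In this paper we answer both questions for a variant of her process, in which agents recall one round and plan for two. They draw on a public record of what was usually done after each history. Entries are forgotten at random, and accidents occasionally place a group at an arbitrary history. Samples, memory, population and horizon are large. The stage game may have any finite number of players and actions, provided best replies can lead from every profile to the same strict Nash equilibrium. This includes all games solvable by iterated strict dominance.

Our main result resembles the Coase theorem. Suppose there are at least three players, and that in each round they can give money to one another, in small units and up to a large bound. Payments are unconditional, so making one is strictly dominated in the stage game. Nevertheless every stochastically stable convention nearly maximizes total surplus, and divides the gain over the Nash equilibrium nearly equally (Theorem 1). This is the egalitarian solution of Kalai (1977). With two players the conclusion can fail (Proposition 4).

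Our second result concerns social dilemmas with concave payoffs and finely divisible actions. Here all players gain strictly even without payments. If the attainable gain is at most $3/8$ on a scale defined below, the outcome is nearly weakly efficient. With two players it then approaches the Kalai–Smorodinsky solution, computed from the players' highest feasible payoffs (Theorem 2).

Three observations drive these results. First, behavior in the last round erodes every unused threat other than the Nash equilibrium, which therefore becomes the disagreement point. Second, the number of mistakes needed to upset a convention is limited by the gain of the player who gains least. Third, generous behavior can be built up from very few mistakes, since a small favor that is already on record can serve as the expected reward for a larger one.

There are other learning models that select efficient outcomes. The closest result is due to Jindani (2022), whose hypothesis testers reach the Kalai–Smorodinsky or the maxmin solution in infinitely repeated two-player games. Wang and Wu (2026) obtain max-min selection in Markov games with many players. Pradelski and Young (2012) and Marden, Young and Pao (2014) obtain welfare maximization in one-shot games. In all these papers the probability of experimenting, or of becoming content, depends on payoffs, and that dependence determines what is selected (see also Bergin and Lipman, 1996). Norman (2006) obtains efficiency in infinitely repeated games from conservatism in the choice of new hypotheses. Our agents best respond to frequencies and make uniform mistakes, and their interactions have a known end.

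Young (1998) derives the Kalai–Smorodinsky solution from uniform mistakes in one-shot coordination games, where every agreement is already a strict equilibrium. We borrow his idea that the most easily upset party determines the division. Jehiel (2001) shows that limited foresight can force cooperation in equilibrium, and Jehiel (2005) shows how pooling beliefs across rounds can undo backward induction. The role of drift at unreached histories goes back to Nöldeke and Samuelson (1993). Jackson and Wilkie (2005) study side payments in equilibrium, and Scheid et al. (2024) and Kolumbus, Halpern and Tardos (2024) study them among learners. In those papers payments can be made contingent on the recipient's action.

Section 2 describes the process and Section 3 states the main results. Section 4 treats payments between two players, and Section 5 concludes. All proofs are in the Appendix.

# 2 The Model

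**The Game:** There are $N\ge2$ roles. Role $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. Her payoff from $a\in A_i$ against $x\in A_{-i}$ is $\pi_i(a,x)$. For a distribution $\mu$ on $A_{-i}$ let
$$v_i(\mu)=\max_{a\in A_i}\pi_i(a,\mu).$$
We maintain the following form of weak acyclicity.

**Assumption (W)** There is a strict Nash equilibrium $e$ that can be reached from every profile by a finite sequence of steps, in each of which one player switches to a best reply.

We normalize $\pi_i(e)=0$, so payoffs measure gains over the equilibrium. In each *period*, $n$ groups are formed, with one agent in each role. Each group plays the game for $T$ *rounds*. The *history* $H$ of a group is $\varnothing$ in the first round, and afterwards it is the profile of the previous round.

**Memory:** For each history there is a public list of $m$ profiles, called *precedents*. At the end of a period, every history that occurred receives one new precedent. For each role it records the action chosen most often after that history during the period, with ties broken at random. One of the old precedents for that history is then forgotten. Each of them has positive probability of being the one forgotten.

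**Beliefs:** A *sample* at a history consists of $\rho$ of its $m$ precedents. For an agent in role $i$ we identify a sample with the frequencies it induces on $A_{-i}$. In each round she draws a sample $\mu$ at the current history. She also draws a *continuation sample* $\mu_y$ at each $y\in A$, which is her forecast for the next round should $y$ be played now. All draws are independent, and every sample has positive probability.

**Action Choice:** In rounds $t<T$ she chooses $a\in A_i$ to maximize
$$\sum_{x\in A_{-i}}\mu(x)\left[\pi_i(a,x)+v_i(\mu_{(a,x)})\right].\tag{1}$$
We call $v_i(\mu_y)$ the *continuation value* of $y$. In round $T$ she maximizes $\pi_i(a,\mu)$. Every maximizer is chosen with positive probability.

**Accidents and Mistakes:** In each period at most one *accident* happens. It replaces the history of one group, in one round $t\ge2$, by some profile $y\in A$. Every such accident has positive probability, and so does the absence of one. These probabilities are fixed and may be arbitrarily small. Accidents ensure that beliefs about unusual histories are tested from time to time.

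In the perturbed process, each choice is in addition replaced by a uniformly drawn action with independent probability $\varepsilon$. A *mistake* is an action that is not optimal for the samples drawn.

The decision rule follows Mengel (2008), with her parameters set to $(h,k)=(1,2)$. We let the planned second action depend on the outcome of the first round. The more substantial differences are that her agents keep private records of single observations, always forget the oldest one, and have no accidents. Our proofs use all three changes. Throughout we assume
$$T\ge3|A|+1,\qquad n\ge3\rho+3,\qquad m\ge(|A|+N+4)\rho.\tag{2}$$

**State:** The state is the collection of lists at the start of a period. It follows a finite Markov chain. An *absorbing set* is a recurrent class of the chain with $\varepsilon=0$. Let $s_e$ be the state in which every precedent is $e$. Since $e$ is strict, $X_e=\{s_e\}$ is absorbing.

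**Techniques:** For $\varepsilon>0$ the state $s_e$ can be reached from every state, so there is a unique stationary distribution. An absorbing set is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$. The *resistance* $R(X)$ of an absorbing set is the least number of mistakes needed to get from $X$ to another absorbing set.

# 3 Results

If agents ignored the second term in (1), each history would carry its own myopic learning process, and eventually $e$ would be played everywhere. With foresight there are in general many other absorbing sets.

## 3.1 Absorbing Sets

A *course of play* $g$ specifies a first profile $g(\varnothing)$, its successor $g(g(\varnothing))$, and so on. Let $P(g)\subseteq A$ be the set of profiles so generated. The histories in $\{\varnothing\}\cup P(g)$ are *on path*, and all others are *off path*. Let $s_g$ be the state in which all precedents equal $g(H)$ at each on-path history $H$, and all equal $e$ off path.

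**Definition** A state *follows* $g$ if, at each on-path history $H$,

1) all precedents equal $g(H)$, and

2) for each role $i$ and all samples, $g_i(H)$ is the unique maximizer of (1).

We call $g$ a *convention* if $s_g$ follows $g$.

**Proposition 1** *Without mistakes the process almost surely enters an absorbing set. For each absorbing set $X$ there is a unique convention $g$ such that all states in $X$ follow $g$. Moreover $s_g\in X$.*

**Proof.** Appendix. ■

The convention of $X_e$ repeats $e$, and we denote it by $g_e$. Every convention ends in a cycle of profiles. We write $\gamma_i(X)$ for the average of $\pi_i$ over the cycle of the convention of $X$. Up to a term of order $1/T$, this is the average payoff per round in a group without accidents or mistakes.

**Example 1** *Let $z_i\ne e_i$ and $\pi_i(z)>0$ for all $i$. Let $g_z$ be the course of play $e,z,z,\dots$, and write $s_z$ for its state. An agent who expects $z_{-i}$ values compliance at $\pi_i(z)+v_i(z_{-i})$ and any deviation at no more than $v_i(z_{-i})$. An agent who expects $e_{-i}$ strictly prefers $e_i$. Hence $g_z$ is a convention. Agents always plan to take their myopic best reply in the next round, but they do so only in round $T$. In the Prisoner's Dilemma this is the "tat-for-tit" pattern studied by Binmore and Samuelson (1992).*

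## 3.2 Stochastically Stable States

For $x\in A_{-i}$ let $|x|$ be the number of roles $j\neq i$ with $x_j\ne e_j$. Put $\|\mu\|=\sum_x\mu(x)|x|$. Let $\omega$ be the smallest number such that, against every $x\in A_{-i}$, every player $i$ has at least two actions that pay at least $v_i(x)-\omega$. It is small when actions are finely divisible.

**Proposition 2** *Let $X\ne X_e$ be absorbing, and let $\mu$ be a distribution on $A_{-i}$ whose weights are multiples of $1/\rho$. If $v_i(\mu)\ge\gamma_i(X)+\omega$, then $R(X)\le\rho\|\mu\|$.*

**Proof.** Appendix. ■

The reason is an accounting identity. Compare the value of complying with the value of taking a myopic best reply and then facing $e$. Averaged over the cycle, the difference is exactly $\gamma_i$. So somewhere on the cycle a misleading record worth about $\gamma_i$ is enough to provoke a deviation.

High resistance need not in general go together with stochastic stability. Here the two are linked, because a cheapest exit from a convention, if it takes at most $\rho$ mistakes, can be continued at no further cost to a *shorter* convention.

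**Proposition 3** *Let $X$ be a stochastically stable absorbing set.*

*(i) $R(X)\ge\min\{\rho,R(X_e)\}$.*

*(ii) Suppose an absorbing set $X^*\ne X_e$ can be reached from $s_e$ with at most $c$ mistakes, and $R(X^*)>b+c$ for some $b\in[0,\rho]$. Then $X\ne X_e$ and $R(X)>b$.*

**Proof.** Appendix. ■

It thus suffices to find one convention that is easy to build and hard to upset. Propositions 2 and 3 then bound the payoffs of every stochastically stable convention, however complicated.

## 3.3 Games with Side Payments

Let $\Gamma^0$ be a game satisfying (W), with normalized payoffs $\pi_i^0$. Suppose its maximal surplus $S=\max_x\sum_i\pi_i^0(x)$ is positive. Let $\delta>0$ be a unit of money and let $G$ be a multiple of $\delta$. In the game $\Gamma(\delta,G)$ each player $i$ chooses an action of $\Gamma^0$ and, at the same time, a payment $t_{ij}\in\{0,\delta,\dots,G\}$ to each other player $j$. Her payoff is
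$$\pi_i=\pi_i^0+\sum_{j\ne i}(t_{ji}-t_{ij}).$$
Best replies involve no payments. Hence $\Gamma(\delta,G)$ satisfies (W), where $e$ is the equilibrium of $\Gamma^0$ with no payments.

**Theorem 1** *Let $\Gamma^0$ satisfy (W), with $N\ge3$ and $S>0$. For every $\eta>0$ there are $G_0,\delta_0>0$ with the following property. If $G\ge G_0$, $\delta\le\delta_0$, $\rho\ge G/\delta$ and (2) holds for $\Gamma(\delta,G)$, then every stochastically stable absorbing set $X$ satisfies*
$$\left|\gamma_i(X)-\frac SN\right|\le\eta\quad\text{for all }i.$$

**Proof.** Appendix. ■

When $G$ is large, the most misleading precedent is a mistaken payment of $G$, and it is worth the same to everybody. The resistance of a convention is then at most about $\rho\min_i\gamma_i/G$. This bound is largest when the maximal surplus is divided equally, and a convention of the form $g_z$ nearly attains it.

That convention is also easy to build. A few mistakes make one agent willing to pay a single unit. Once payments of size $t$ are on record, an agent may expect to receive $t$ from each of two others, and is then willing to pay $2t$. Generosity can thus double repeatedly with no further mistakes.

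Theorem 1 requires no symmetry, concavity or dominant actions. As an application, consider $N\ge3$ firms with zero costs, facing a price of one minus total output. Outputs lie in $\{0,1/L,\dots,1\}$, where $L$ is an even multiple of $N+1$.

**Claim 1** *This Cournot game satisfies (W). Hence, with side payments and under the conditions of Theorem 1, each firm's average income on the cycle of a stochastically stable convention is within $\eta$ of $1/(4N)$, an equal share of the monopoly profit.*

**Proof.** Appendix. ■

## 3.4 Social Dilemmas

We now drop side payments and allow any $N\ge2$.

**Definition** A *concave dilemma* has compact convex action sets $Y_i$ in Euclidean spaces, each with more than one point, and continuous concave payoffs on $Y=\prod_iY_i$, such that

1) each player has a strictly dominant action $e_i$,

2) $\pi_i(e_i,x)\ge\pi_i(e)=0$ for all $x\in Y_{-i}$, and

3) some profile gives every player a positive payoff.

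A *$\delta$-grid* restricts each player to a finite set $A_i\subseteq Y_i$ that contains $e_i$ and comes within $\delta$ of every point of $Y_i$. Define
$$M_i=\sup_{x\in Y_{-i},\,x\ne e_{-i}}\frac{\pi_i(e_i,x)}{|x|},\qquad r^*=\max_{z\in Y}\min_i\frac{\pi_i(z)}{M_i}>0 .$$
Thus $M_i$ is the greatest benefit that $i$ can receive per deviating opponent.

**Theorem 2** *Fix a concave dilemma and $\eta>0$. There are $\delta_0,\rho_0>0$ such that, on every $\delta$-grid with $\delta\le\delta_0$, for all $\rho\ge\rho_0$ and under (2), every stochastically stable absorbing set $X$ satisfies*
$$\gamma_i(X)\ge\min\{r^*,3/8\}\,M_i-\eta\quad\text{for all }i.$$
*If $r^*\le3/8$, then no lottery over $Y$ gives every player $i$ more than $\gamma_i(X)+\eta$. If in addition $N=2$, then $|\gamma_i(X)-r^*M_i|\le\eta$ for both players.*

**Proof.** Appendix. ■

With two players, $M_i$ is simply the highest payoff of $i$. So $(r^*M_1,r^*M_2)$ is the efficient point on the line from the Nash payoffs to the ideal point $(M_1,M_2)$. This is the solution of Kalai and Smorodinsky (1975), in the version of Kalai and Rosenthal (1978) where the ideal point is not restricted by individual rationality.

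**Example 2** *Let $\pi_i=\sum_{j\ne i}a_j-a_i^2/2$, with contributions $a_i\in[0,\bar a]$ and $\bar a\ge\frac43(N-1)^2$. Then $M_i=\bar a$ and $r^*=(N-1)^2/(2\bar a)\le3/8$. Backward induction predicts no contributions. The selected payoffs approach $(N-1)^2/2$, the payoff from the efficient contributions $a_i=N-1$.*

# 4 Extensions

## 4.1 Payments between Two Players

With two players, a payment of $t$ can reward a payment of at most $t$, so the doubling argument is unavailable. The conclusion of Theorem 1 can then fail.

**Proposition 4** *Let $\Gamma^0$ be the two-player Prisoner's Dilemma in which cooperating costs $1$ and gives the opponent $\beta\in(1,4/3)$. If $G$ is large enough, $\delta$ is small enough, $\rho\ge G/\delta$ and (2) holds, then $X_e$ is the only stochastically stable absorbing set of $\Gamma(\delta,G)$.*

**Proof.** Appendix. ■

## 4.2 A Token Gain from Giving

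The failure depends on payments being exactly zero-sum. An arbitrarily small gain from receiving a gift removes it.

**Proposition 5** *Let $N=2$, and suppose a positive payment $t$ is worth $t+\delta$ to its recipient. Then the conclusion of Theorem 1 holds under its remaining assumptions.*

**Proof.** Appendix. ■

# 5 Conclusions

We have studied adaptive agents who recall one round, plan for two and make uniform mistakes. Under our assumptions, the conventions that last are those in which the least favored player gains most, relative to what a mistaken precedent could promise her. With fine and ample side payments among three or more players, this gives approximately an equal division of the maximal surplus. In two-player concave dilemmas with fine grids and $r^*\le3/8$, it gives approximately a Kalai–Smorodinsky solution.

Several questions remain. We have not treated longer recall or foresight, private memories, or the process without accidents. We do not claim that the constant $3/8$ is sharp. Finally, the results concern the limit of rare mistakes and give no bound on how quickly the selected conventions emerge.

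# A Appendix: Proofs

A transition is *free* if it has positive probability without mistakes. To exhibit one, we may choose the samples, the tie-breaking, the accidents and the precedents that are forgotten. The *length* of a convention $g\ne g_e$ is $|P(g)|$. The length of $g_e$ is zero.

**A counting fact**

Let $f$ assign a profile to every history. Suppose a group starts round 2 at some history and plays according to $f$ in rounds $2,\dots,T-1$, with no later accident. From round $|A|+1$ on, its histories are periodic with period at most $|A|$. Since $T\ge3|A|+1$, its last history has occurred at least twice before. Hence:

**(M)** *If such a group visits $H\in A$, it visits $H$ more often in rounds $t<T$ than in round $T$.*

The same is trivially true of $H=\varnothing$.

**Stocks**

A *stock* is a choice, for each history, of a nonempty family of samples from its current list. Our stocks never have more than $|A|+N+3$ samples per history, counting those under construction. By (2) we can always forget a precedent outside the stock, and so keep the stock for as long as we wish.

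- An action of $i$ is *playable* at $H$ if it maximizes (1) for some current sample at $H$ and some continuation samples, all taken from the stock.
- A profile is playable at $H$ if each of its components is. Agents sample independently, so a playable profile can be played freely.
- A *playable policy* $f$ selects a playable profile at each history. As before, $P(f)$ is the set of profiles it generates from $\varnothing$.
- A profile $x$ is *stored* at $H$ if the stock at $H$ contains an *$x$-sample*, that is, $\rho$ copies of $x$.

Enlarging a stock preserves these properties. A stock is *saturated* if

(S1) every profile playable at a history is stored there, and

(S2) $e$ is stored at every $y\in A$ that lies outside $P(f)$ for some playable policy $f$.

Closing a memory under best replies is an idea familiar from Hurkens (1995). Condition (S2) adds the effect of the last round.

**Lemma 1** *A stock with at most two samples per history can be freely enlarged to a saturated stock.*

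**Proof.** Suppose $x$ is playable at $H$. Choose a playable policy $f$ with $f(H)=x$, and let all groups use it in rounds $t<T$. If $H\ne\varnothing$, let an accident place one group at $H$ in round 2. By (M) the new precedent at $H$ is $x$. After $\rho$ such periods $x$ is stored at $H$.

Suppose next that $y\notin P(f)$ for a playable policy $f$. Let all groups use $f$, and let an accident place one group at $y$ in round $T$. Then $y$ occurs exactly once in the period. Its new precedent consists of myopic best replies to samples of our choice.

Let $x^0$ be a profile of myopic best replies to a sample in the stock at $y$. Let $x^0,x^1,\dots,x^L=e$ be a sequence as in (W). Suppose each role has a sample to which her component of $x^l$ is a myopic best reply. Then $\rho$ periods produce an $x^l$-sample. The role that moves from $x^l$ to $x^{l+1}$ adopts this sample, and the others keep theirs. By induction we obtain an $e$-sample. This uses at most $N+1$ temporary samples at a time, and we release them afterwards.

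Whenever (S1) or (S2) fails, one of these procedures stores a new profile at some history. This can happen at most $|A|$ times per history. ■

We need two more operations.

*Planting.* Suppose $e$ is stored at $y$, and $y\notin P(f)$ for a playable policy $f$. Using an accident in round $T$ as above, we can add the precedent $(e_i,x)$ at $y$ with at most $|x|$ mistakes. So any $\mu$ on $A_{-i}$ whose weights are multiples of $1/\rho$ can be added to the stock at $y$ with at most $\rho\|\mu\|$ mistakes.

*Installing.* Let $g$ be a convention. Suppose $g(H)$ is stored at each on-path $H$, and $e$ is stored at each off-path history. Then $s_g$ can be reached freely. Indeed, with these samples all groups play according to $g$, and by (M) each period adds $g(H)$ at each on-path $H$. Accidents in round $T$ add $e$ at any off-path history. We forget the remaining precedents one at a time.

**Lemma 2** *Take a saturated stock, and let $D$ be the set of $y\in A$ at which $e$ is not stored.*

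*(a) For each $z\in D$ and each $i$, the action $z_i$ is the unique maximizer of (1) against the current belief $z_{-i}$, for all continuation samples from the stock.*

*(b) For some convention $g$ of length at most $|D|$, the state $s_g$ can be reached freely.*

**Proof.** (a) If every history had a playable profile other than $z$, some playable policy would avoid $z$. This contradicts (S2). So at some history $z$ is the only playable profile, and thus $z_i$ is the only playable action of $i$. By (S1), $z$ is stored there. Using the $z$-sample as the current sample gives (a).

(b) We first show that at every history $H$, either $e$ or a member of $D$ is playable. Take a playable profile $x^0$ and a sequence $x^0,\dots,x^L=e$ as in (W). Suppose $x^l$ is playable at $H$, and hence stored there. Let $i$ be the next player to move.

If some $(a,x^l_{-i})$ lies in $D$, then $a$ is playable at $H$ by (a). So this member of $D$ is playable. Otherwise $e$ is stored at every $(a,x^l_{-i})$, and we can set all their continuation values to zero. The myopic best reply $x_i^{l+1}$ is then playable, and so is $x^{l+1}$. The assertion follows by induction.

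If $D=\emptyset$, then $e$ is playable, and hence stored, at every history. We install $g_e$.

Let $D\ne\emptyset$. At $H\in D$ the profile $e$ is not playable, by (S1). So a member of $D$ is playable there. A member of $D$ is also playable at $\varnothing$. Suppose not. Then $e$ is playable and stored at $\varnothing$, and by (a) no profile $(a,e_{-i})$ lies in $D$, for any $i$. In particular $e\notin D$, and with $e$-samples we see that $e$ is playable at the history $e$. This gives a playable policy with $P(f)=\{e\}$. By (S2) $D$ is empty, a contradiction.

We can therefore choose a playable $g(H)\in D$ for each $H\in\{\varnothing\}\cup D$. Then $P(g)\subseteq D$, and (S2) gives $P(g)=D$. By (S1) and the definition of $D$, the samples of $s_g$ all belong to the stock. By (a), $g$ is a convention, and we install it. ■

**Lemma 3** *Let $g\ne g_e$ be a convention. Take a stock with at most two samples per history, for which $g(H)$ is playable at each on-path $H$. Suppose that for some $z\in P(g)$, some $i$ and some continuation samples from the stock, $z_i$ is not the unique maximizer of (1) against $z_{-i}$. Then $s_{g'}$ can be reached freely for some shorter convention $g'$.*

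**Proof.** Saturate the stock. By (S2), $D\subseteq P(g)$. By Lemma 2(a), $z\notin D$. Now apply Lemma 2(b). ■

**Lemma 4** *Let $g$ be a convention.*

*(a) If a state follows $g$ and at most $\rho$ mistakes occur in the period, then the new precedent at each on-path $H$ is $g(H)$.*

*(b) Let $g\ne g_e$. If a state that does not follow $g$ can be reached from $s_g$ with $c\le\rho$ mistakes, then for some shorter convention $g'$ the state $s_{g'}$ can be reached with at most $c$ mistakes.*

**Proof.** (a) Fix $H$ and $i$. Consider the number of choices of $g_i(H)$ at $H$, minus the number of other choices by role $i$ at $H$. At most $\rho+1$ groups suffer a mistake or an accident. By (M), each of the others contributes at least one. In the affected groups, any other choice is either a mistake or is made in round $T$. The difference is therefore at least
$$(n-\rho-1)-(\rho+1)-\rho>0.$$

(b) Let $s$ be the first state on the way that does not follow $g$, and let $s^-$ be its predecessor. By (a), the on-path lists at $s$ are intact. So at some on-path $H$, for some samples at $s$, some $g_i(H)$ is not the unique maximizer of (1). Put the continuation samples involved into a stock.

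Each list has lost at most one precedent since $s^-$. So for every history we can add a sample that was already available at $s^-$. These samples make $g(H)$ playable at every on-path $H$, and Lemma 3 applies. ■

**Proof of Proposition 1**

**Proof.** The first assertion holds for every finite Markov chain. Let $X$ be absorbing. By Lemmas 1 and 2 it contains $s_g$ for some convention $g$. Choose a shortest such $g$. If $g=g_e$, then $X=X_e$. Otherwise Lemma 4(b), with $c=0$, shows that all states in $X$ follow $g$. A state follows at most one convention, since the convention can be read from its lists, starting at $\varnothing$. ■

It follows that different absorbing sets have different conventions. Repeated use of Lemma 4(b) also gives the following fact.

**(D)** *From $s_g$ one can freely reach an absorbing set whose convention is no longer than $g$.*

**Proof of Proposition 2**

**Proof.** Let $g$ be the convention of $X$ and $C$ its cycle. Since $g$ permutes $C$,
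$$\frac1{|C|}\sum_{z\in C}\left[\pi_i(z)+v_i(g(z)_{-i})-v_i(z_{-i})\right]=\gamma_i(X).$$
Choose $z\in C$ for which the bracket is at most $\gamma_i(X)$. Choose $a\ne z_i$ with $\pi_i(a,z_{-i})\ge v_i(z_{-i})-\omega$.

The profile $y=(a,z_{-i})$ is off path. Otherwise $a$ and $z_i$ would each be the unique maximizer against $z_{-i}$ at $s_g$. Start at $s_g$ with one sample per history, and plant $\mu$ at $y$. Then
$$\pi_i(a,z_{-i})+v_i(\mu)\ge v_i(z_{-i})+\gamma_i(X)\ge\pi_i(z)+v_i(g(z)_{-i}).$$
By Lemma 3 and (D), another absorbing set can now be reached freely. ■

**Proof of Proposition 3**

**Proof.** We restrict the perturbed chain to its recurrent class, where it is irreducible and aperiodic. This class contains $s_e$ and every absorbing set used below.

An *$X$-tree* is a tree on the absorbing sets with all arrows directed toward $X$. The cost of an arrow is the least number of mistakes needed for that transition. The *stochastic potential* of $X$ is the least total cost of an $X$-tree. By Young (1993, Theorem 4), the stochastically stable absorbing sets are exactly those of minimal stochastic potential. Let $U\ge0$ denote stochastic potential minus its minimum.

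If an absorbing set $X''\ne X'$ can be reached from $X'$ with at most $c$ mistakes, then
$$U(X'')+R(X'')\le U(X')+c.\tag{3}$$
To see this, take a cheapest $X'$-tree, delete the arrow leaving $X''$, and add the arrow $X'\to X''$. This is the standard step behind arguments such as Ellison's (2000).

Now let $X'\ne X_e$ have convention $g$ and $R(X')\le\rho$. The states of any other absorbing set do not follow $g$. By Lemma 4(b) and (D), $R(X')$ mistakes therefore suffice to reach an absorbing set $X''$ with a shorter convention. By (3),
$$U(X'')+R(X'')\le U(X')+R(X').$$

Let $X$ be stochastically stable with $R(X)\le\rho$, and apply this step repeatedly, starting from $X$. The sum $U+R$ never exceeds $R(X)$, so every set we meet has resistance at most $\rho$. Lengths decrease, so we end at $X_e$. Hence
$$U(X_e)+R(X_e)\le R(X).\tag{4}$$
This proves (i).

Under the hypothesis of (ii), inequality (3) gives $U(X_e)\ge R(X^*)-c>b\ge0$. So $X\ne X_e$. If $R(X)\le b$, then (4) gives $U(X_e)\le b$, a contradiction. ■

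**Building and protecting the convention $g_z$**

Let $z_i\ne e_i$ for all $i$, and let $0<r\le1$. Call a state *$r$-close* if two conditions hold. Its lists at $\varnothing$, $e$ and $z$ are those of $s_z$. Its other lists together contain at most $r\rho$ actions that differ from the corresponding component of $e$. At such a state every off-path sample has $\|\mu\|\le r$.

Call $z$ *$r$-secure* if, at every $r$-close state and for all samples:

- at the histories $e$ and $z$, the only optimal profile in rounds $t<T$ is $z$;
- at all other histories, the only optimal profile in any round is $e$.

**Lemma 5** *If $z$ is $r$-secure, then $g_z$ is a convention, $\{s_z\}$ is absorbing, and $R(\{s_z\})>r\rho$.*

**Proof.** Every $r$-close state follows $g_z$. Start at $s_z$ and allow at most $r\rho$ mistakes. As long as the state is $r$-close, Lemma 4(a) keeps the on-path lists intact. Each action other than $e_i$ that enters an off-path list requires a mistake by that role, at that history, in that period. By induction the state remains $r$-close, and without mistakes it remains $s_z$. Any absorbing set that is reached thus has convention $g_z$, and equals $\{s_z\}$. ■

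**Lemma 6** *Take a saturated stock in which $e$ and $x$ are stored at every history. Suppose the stock at $(a,x_{-i})$ contains a sample $\mu$ with*
$$\pi_i(a,x_{-i})+v_i(\mu)\ge v_i(x_{-i}).$$
*Then $a$ is playable at every history.*

**Proof.** Use the $x$-sample as the current sample, $\mu$ as the continuation sample at $(a,x_{-i})$, and $e$-samples elsewhere. Every other action then has value at most $v_i(x_{-i})$. ■

In particular, each $e_i$ is playable everywhere for such a stock.

**Proof of Theorem 1**

**Proof.** Let $K=1+\max_{i,x}|\pi_i^0(x)|$. Take $\delta<\min\{1,S/N^2\}$ and $G\ge2N+5K$. Put
$$\theta=\frac SN-N\delta\in(0,K),\qquad r=\frac{\theta}{G+K}.$$

(i) *The target.* Let $z^0$ maximize surplus in $\Gamma^0$, and put $d_i=S/N-\pi_i^0(z^0)$. Then $\sum_id_i=0$ and $|d_i|\le2K$. The payments
$$t_{ij}=1+\max\{0,(d_j-d_i)/N\}$$
give player $i$ a net receipt of $d_i$. Round them up to multiples of $\delta$, and let $z$ consist of $z^0$ and these payments. Each player pays at least $1$ and at most $2N+4K$ in total. Therefore $z_i\ne e_i$ and
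$$\pi_i(z)>\theta,\qquad B_i:=v_i(z_{-i})\ge\pi_i(z)+1,\qquad\pi_i(z_i,e_{-i})\ge-G.\tag{5}$$

(ii) *For large $G$, the profile $z$ is $r$-secure.* Let $\|\mu\|\le r$. Then $\mu(e_{-i})\ge1-r$, and expected receipts are at most $rG$. Hence $|v_i(\mu)|\le r(G+K)=\theta$. At an $r$-close state, continuation values thus equal $B_i$ at $e$ and $z$, and lie in $[-\theta,\theta]$ elsewhere.

At the histories $e$ and $z$ the current belief is $z_{-i}$. The action $z_i$ has value $\pi_i(z)+B_i$. Any other action has value at most $B_i+\theta$, which is smaller.

At any other history the current belief has $\|\mu\|\le r\le K/G$. The equilibrium of $\Gamma^0$ is strict. So $e_i$ is the unique myopic best reply once $G$ exceeds a bound that depends only on $\Gamma^0$. The expected continuation value of $e_i$ is at least $(1-r)B_i-r\theta$. That of any other action is at most $(1-r)\theta+rB_i$. By (5) the difference is at least
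$$(1-2r)(B_i-\theta)-2r\theta\ge1-2r-2rK,$$
which is positive for large $G$.

(iii) *The state $s_z$ can be reached from $s_e$ with at most $c=\lceil\rho\delta/G\rceil$ mistakes.* Say that $i$ *gives $t$ to $j$* if she takes her equilibrium action in $\Gamma^0$, pays $t$ to $j$, and pays nothing else.

Start with an $e$-sample at every history. Let $y$ be the profile in which player 1 gives $\delta$ to player 2 and the others play $e$. Plant at $y$ a sample with $c$ precedents in which only player 2 departs from $e$, by giving $G$ to player 1. Its other precedents are $e$. This sample is worth $cG/\rho\ge\delta$ to player 1. Now saturate the stock.

We apply Lemma 6 with $x=e$, together with (S1). First, giving $\delta$ to player 2 is playable everywhere for player 1. So $y$ is stored everywhere. A $y$-sample is worth $\delta$ to player 2, so for her, giving $\delta$ to any player is playable everywhere. Repeating the argument, giving $\delta$ to any other player is playable everywhere for everybody.

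Suppose the same is true of an amount $t$, and fix $i$. Since $N\ge3$, there is a profile in which two other players each give $t$ to $i$ and the rest play $e$. It is playable everywhere, hence stored everywhere, and it is worth $2t$ to $i$. By Lemma 6, every action $a$ with $\pi_i(a,e_{-i})\ge-2t$ is playable everywhere. This includes giving $\min\{2t,G\}$ to any other player.

By induction we arrive at $t=G$. By (5), every $z_i$ is then playable everywhere. So $z$ is stored everywhere, and we install $g_z$.

(iv) *Conclusion.* Put $b=r\rho-c\le\rho$. Since $\rho\ge G/\delta$, we have $cG/\rho\le2\delta$ and
$$\lfloor b\rfloor G/\rho\ge rG-3\delta .$$
As $G\to\infty$ and $\delta\to0$, $rG$ tends to $S/N$. In particular $b\ge0$ for large $G$ and small $\delta$. By Lemma 5 and Proposition 3(ii), every stochastically stable $X$ has $X\ne X_e$ and $R(X)>b$.

Fix $i$. Let $\mu$ put weight $\lfloor b\rfloor/\rho$ on one opponent giving $G$ to $i$ while the others play $e$, and the remaining weight on $e_{-i}$. Then $\rho\|\mu\|\le b$. Also $\omega\le\delta$, since a player can add a payment of $\delta$ to her best reply. Proposition 2 now implies
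$$\gamma_i(X)>v_i(\mu)-\omega\ge rG-4\delta\quad\text{for all }i.$$
Together with $\sum_i\gamma_i(X)\le S$, this proves the theorem. ■

**Proof of Claim 1**

**Proof.** Write outputs as $1/(N+1)+x_i/L$ with integers $x_i$, and let $\Sigma=\sum_ix_i$. Up to the factor $L^{-2}$, the function $-\frac12\left(\sum_ix_i^2+\Sigma^2\right)$ is an exact potential. The profile $x=0$ is a strict equilibrium.

If $x\ne0$, some firm has $x_i\ne0$ and $x_i\Sigma\ge0$. Moving $x_i$ one step toward zero raises the potential by $|x_i|+|\Sigma|-1\ge0$. If this is positive, the firm has a strictly improving best reply. If it is zero, then $|x_i|=1$, and by concavity $0$ is a best reply. So some best reply either raises the potential, or keeps it constant and lowers $\sum_i|x_i|$. Such steps must end, and they can end only at $x=0$. Finally, total output $1/2$ is feasible, so maximal total profit is $1/4$. ■

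**Proof of Theorem 2**

**Proof.** Every grid satisfies (W). By dominance, $v_i(\mu)=\pi_i(e_i,\mu)$, and so
$$0\le v_i(\mu)\le M_i\|\mu\|.$$
Take $\sigma\in(0,1/4]$ so small that $r:=\min\{r^*,3/8\}-\sigma$ exceeds $N\sigma$. Let $\rho\ge4N/\sigma$.

(i) *A sequence of small steps.* There is $z\in Y$ with $\pi_i(z)>rM_i$ for all $i$. After a small perturbation, $z_i\ne e_i$ for all $i$. Let $x(t)=(1-t)e+tz$. By concavity, $\pi_i(x(t))\ge t\pi_i(z)$.

Choose $t_1\in(0,1)$ so small that $\pi_i(x_i(t_1),e_{-i})>-\sigma M_i/2$ for all $i$. On $[t_1,1]$ the payoffs $\pi_i(x(t))$ are bounded away from zero. By uniform continuity, a fine partition of this interval gives profiles $x^1,\dots,x^L=z$ with
$$\pi_i(x_i^1,e_{-i})>-\sigma M_i/2,\qquad\pi_i(x_i^{l+1},x_{-i}^l)>0\quad(1\le l<L).\tag{6}$$
These finitely many strict conditions, and those on $z$, survive rounding to any sufficiently fine grid. We keep the same names for the rounded profiles.

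On a sufficiently fine grid there is also, for each $i$, some $\hat x\in A_{-i}$ other than $e_{-i}$ with $\pi_i(e_i,\hat x)\ge(1-\sigma)M_i|\hat x|$. Here we round so as to leave components equal to $e_j$ unchanged. For $0\le b\le\rho$, consider the sample with $\lfloor b/|\hat x|\rfloor$ copies of $\hat x$ and otherwise $e_{-i}$. It satisfies
$$\rho\|\mu\|\le b,\qquad v_i(\mu)\ge(1-\sigma)M_i\,\frac{b-N}{\rho}.\tag{7}$$

(ii) *The profile $z$ is $r$-secure.* In round $T$ only $e$ is optimal, so consider rounds $t<T$. Fix $i$ and an $r$-close state, and put $B=v_i(z_{-i})\ge\pi_i(z)>rM_i$. For off-path $y$, let $q_y\rho$ be the number of actions in its list that differ from $e$. Thus $\sum_yq_y\le r$. The continuation values $V$ satisfy $V(e)=V(z)=B$, and off path
$$0\le V(y)\le M_iq_y\le Bq_y/r.$$

At the histories $e$ and $z$, the action $z_i$ has value $\pi_i(z)+B$. Any other action has value at most $B+rM_i$, which is smaller. At $\varnothing$ the action $e_i$ is dominant and has the highest continuation value.

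Now let the current history $y$ be off path, with current sample $\mu$. Write
$$q=q_y,\qquad u=1-q/r,\qquad p=1-\mu(e_{-i})\le q,\qquad w=\mu(z_{-i})\le p.$$
Every other off-path history has continuation value at most $uB$. The expected continuation value of $e_i$ is at least $(1-p)B$. By strict dominance, it suffices to show that the expected continuation value of any $a\ne e_i$ is at most $(1-p)B$.

If $y\ne(a,e_{-i})$, that value is at most $(1-p)uB+pB$. This is small enough, because $(1-p)(1-u)\ge(1-r)p/r\ge p$.

If $y=(a,e_{-i})$, note that the list at $y$ contains $w\rho$ precedents in which the opponents play $z_{-i}$. Each is worth $B$ and contains at least one action differing from $e$. The rest of the list contains at most $(q-w)\rho$ such actions. For every continuation sample at $y$ we therefore have
$$V(y)\le wB+(q-w)\frac Br=B\left[1-u-w\,\frac{1-r}r\right].$$
The expected continuation value of $a$ is at most $(1-p)V(y)+wB+puB$. This falls short of $(1-p)B$ by at least
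$$B\left[(1-2p)u+w\left(\frac{(1-p)(1-r)}r-1\right)\right].$$
This is nonnegative, because $p\le r\le3/8$ and hence $(1-r)^2\ge r$.

(iii) *The state $s_z$ can be reached from $s_e$ with at most $c=N\sigma\rho$ mistakes.* Start with $e$-samples everywhere. For each $i$ with $x_i^1\ne e_i$, plant at $(x_i^1,e_{-i})$ the sample in (7) with $b=\sigma\rho$. It is worth at least $\sigma M_i/2$. Saturate the stock. By (6), Lemma 6 and (S1), $x^1$ is stored everywhere.

Suppose $x^l$ is stored everywhere. Apply Lemma 6 with $x=x^l$, with $a=x_i^{l+1}$, and with the $x^l$-sample as $\mu$. The required inequality is $\pi_i(x_i^{l+1},x^l_{-i})\ge0$, which holds by (6). So $x^{l+1}$ is stored everywhere. By induction $z$ is stored everywhere, and we install $g_z$.

(iv) *Conclusion.* Apply Lemma 5 and Proposition 3(ii) with $b=(r-N\sigma)\rho$. Then Proposition 2 and (7) give, for every stochastically stable $X$,
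$$\gamma_i(X)>(1-\sigma)\left(r-N\sigma-\frac N\rho\right)M_i-\omega .$$
Each $Y_i$ is convex and has more than one point. So for small $\delta$ every grid point has another within distance $3\delta$, and $\omega\to0$ as $\delta\to0$. Choosing first $\sigma$ and then $\delta_0$ small proves the lower bound.

Let $F$ be the compact set of payoff vectors of lotteries over $Y$. By concavity, no vector in $F$ exceeds $r^*M_i$ in every coordinate $i$. This proves the second assertion.

Finally let $N=2$ and $r^*\le3/8$. Suppose a vector in $F$ is at least $(r^*M_1,r^*M_2)$, and strictly larger for one player. Mixing it with a little of the other player's favorite profile makes it strictly larger for both, which is impossible. So $(r^*M_1,r^*M_2)$ is the only vector in $F$ that is at least $(r^*M_1,r^*M_2)$. The last assertion follows by compactness, applying the lower bound with a smaller $\eta$. ■

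**Proof of Proposition 4**

**Proof.** In this game $v_i(\mu)$ is the expected benefit plus the expected payment received. So continuation values are nonnegative.

(i) *Every convention other than $g_e$ involves cooperation.* Suppose nobody cooperates on the path, and let $t$ be the largest payment made on it. The continuation value of the agent who pays $t$ is at most $t$. If $t>0$, paying nothing is at least as good, contrary to the definition of a convention. So $t=0$, and the convention is $g_e$.

(ii) *A lower bound on $R(X_e)$.* Consider a sequence of periods from $s_e$ with $c$ mistakes, of which $c_y$ occur at history $y$. Call all other choices *voluntary*, and put $\kappa=(G+\beta)/\rho$. Let $t_\tau$ be the largest voluntary payment up to period $\tau$, with $t_0=0$.

Suppose nobody has cooperated voluntarily before period $\tau$. Each action in a precedent is either initial or was actually chosen at that history. So in period $\tau$ every continuation value satisfies
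$$V(y)\le t_{\tau-1}+c_y\kappa.\tag{8}$$

An action $a$ with a positive cost is voluntary only if some $V(a,x)$ is at least that cost. Hence, if $t_\tau>t_{\tau-1}$, there is a profile $y$ in which one player pays exactly $t_\tau$ and for which $t_\tau-t_{\tau-1}\le c_y\kappa$. A profile contains two payments, so it accounts for at most two such increases. Summing gives $t_\tau\le2c\kappa$.

By (8), continuation values are then at most $3c\kappa$. A first voluntary cooperation therefore requires $3c\kappa\ge1$. By (i), reaching another absorbing set leads to voluntary cooperation with no further mistakes. Thus
$$R(X_e)\ge\frac{\rho}{3(G+\beta)}.$$

(iii) *An upper bound for the other sets.* Let $X\ne X_e$ be absorbing. Total surplus is at most $2(\beta-1)$, so some player has $\gamma_i(X)\le\beta-1$. Apply Proposition 2 with payments of $G$ and $\omega\le\delta$. This gives
$$R(X)\le\left\lceil\frac{\rho(\beta-1+\delta)}G\right\rceil\le\frac{\rho(\beta-1+2\delta)}G.$$
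Since $\beta-1<1/3$, this is less than $\min\{\rho,R(X_e)\}$ for large $G$ and small $\delta$. By Proposition 3(i), $X$ is not stochastically stable. ■

**Proof of Proposition 5**

**Proof.** We follow the proof of Theorem 1. Best replies are unchanged, so (W) holds. Steps (i) and (ii) remain valid, since the additional value $\delta<1$ is covered by the definition of $K$.

In step (iii), a profile in which the opponent gives $t>0$ to $i$ is now worth $t+\delta$ to $i$. So every action $a$ with $\pi_i(a,e_{-i})\ge-(t+\delta)$ is playable everywhere. The induction proceeds from $t$ to $\min\{t+\delta,G\}$ and again arrives at $G$.

In step (iv) the lower bound on each $\gamma_i(X)$ is unchanged, and $\sum_i\gamma_i(X)\le S+2\delta$. ■
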